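# Sharp Bounds on the Proportion of Nonstationary Iterates in Some Nonlinear Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence theorems for nonlinear conjugate gradient methods usually give only $\liminf\|g_k\|=0$. We determine how large a proportion of the gradients can stay away from zero, assuming a Lipschitz gradient, a bounded level set, descent directions, and the modified Wolfe-Powell line search. For a criterion $|\beta_k|\le\psi(\|g_k\|/\|g_{k-1}\|)$ with $\psi$ positive and continuous, the supremum of this proportion is an explicit function of two indices of $\psi$, provided that they are not both equal to 1. For the three-parameter method of Zhu, Yan, and Peng with constant parameters and $\lambda<1$, the full limit $g_k\to0$ is guaranteed if and only if an explicit inequality holds. When it fails, the largest proportion is computed exactly and is attained. All examples are coercive $C^\infty$ functions of two variables.

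## 1. Introduction

Consider the problem
$$\min f(x),\quad x\in R^n,\tag{1}$$
where $f$ is continuously differentiable. With $g_k=\nabla f(x_k)$, a nonlinear conjugate gradient (CG) method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
Fix $0<\delta<1/2$ and $\delta<\sigma<1$. The strong Wolfe-Powell line search accepts $\alpha_k>0$ if
$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{3}$$
$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{4}$$
The modified Wolfe-Powell line search replaces (4) by the narrower condition
$$\sigma g_k^Td_k\le g_{k+1}^Td_k\le0.\tag{5}$$

Let $\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2$ (Fletcher-Reeves [1], 1964). For descent directions and the line search (3), (5), Zhu, Yan, and Peng [2] showed that the criterion $|\beta_k|\le\beta_k^{\rm FR}$ implies
$$\liminf_{k\to\infty}\|g_k\|=0.\tag{6}$$
They applied it to the following modification of the three-parameter family of Dai and Yuan [3]:
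$$\beta_k=\frac{\max\{0,\min\{(1-\lambda)\|g_k\|^2,\ \lambda g_k^T(g_{k-1}-d_{k-1})\}\}}{(1-\mu-\omega)\|g_{k-1}\|^2+\mu g_k^Td_{k-1}-(1-\lambda+\mu+\omega)g_{k-1}^Td_{k-1}}.\tag{7}$$
As in their experiments, we keep the parameters constant. Since $\lambda=1$ gives steepest descent, we assume
$$1/2<\lambda<1,\qquad\mu,\omega\ge0,\qquad\mu+\omega\le\lambda.\tag{8}$$

Conclusion (6) has been studied thoroughly. Zoutendijk [4] and Al-Baali [5] proved it for the FR method. Gilbert and Nocedal [6] proved it for $|\beta_k|\le\beta_k^{\rm FR}$ under (3), (4) with $\sigma<1/2$, and showed that this bound cannot be multiplied by a constant larger than 1. Hu and Storey [7], Dai et al. [8], and Dai [9] gave conditions on products of the parameters. Grippo and Lucidi [10] obtained the full limit for the Polak-Ribière-Polyak method with a special line search.

In the negative direction, Powell [11] constructed CG iterations whose gradients stay away from zero. Dai [12] and Mascarenhas [13] did so for quasi-Newton methods. Recent examples are due to Diao [14], for a class containing the BFGS and Hestenes-Stiefel methods, and to Liu et al. [15], for the DFP method. In these examples (6) itself fails.

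Our aim is to find how far (6) can be strengthened when it holds. We measure this by the *nonstationary density*
$$\Delta=\sup_{\varepsilon>0}\ \limsup_{N\to\infty}\frac{\#\{k\le N:\|g_k\|\ge\varepsilon\}}{N}.\tag{9}$$
To our knowledge, sharp bounds on $\Delta$ have not been given for the criterion or the method of [2].

The numerator of (7) is the minimum of a quadratic and a linear function of $g_k$, and we shall see that $\Delta$ is decided by the competition between them. This leads us to the general criterion
$$|\beta_k|\le\psi\left(\|g_k\|/\|g_{k-1}\|\right),\tag{10}$$
where $\psi:(0,\infty)\to(0,\infty)$ is continuous, and to the quantities
$$I=\inf_{p\in R}\,\sup_{q>0}\frac{\psi(q)}{q^p},\qquad J=\inf_{p\le1}\,\sup_{q>0}\frac{\psi(q)}{q^p},\qquad\Theta(a,b)=\frac{\log^+b}{\log^+b+\log^+(1/a)}.\tag{11}$$
Here $\log^+=\max\{\log,0\}$ and $\Theta(a,\infty)=1$. Note that $0<\psi(1)\le I\le J\le\infty$.

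We prove that the supremum of $\Delta$ under (10) equals $\Theta(I,J)$ whenever $(I,J)\ne(1,1)$. For formula (7), we prove that $g_k\to0$ is guaranteed if and only if
$$\Gamma:=2\lambda+\mu\sigma+\frac{(1-\mu-\omega)(1-\lambda)\sigma}{\lambda+(1-\lambda)\sigma}<2,\tag{12}$$
and we find the largest value of $\Delta$ for all parameters in (8). These are worst-case statements over all objectives satisfying Assumption 1 below and all admissible step lengths.

Section 2 gives the upper bound on $\Delta$. Section 3 constructs the examples and treats (10). Section 4 treats formula (7), Section 5 evaluates the result for particular parameters, and Section 6 concludes.

## 2. A Criterion for the Nonstationary Density of CG Methods

**Assumption 1.** The level set $\{x:f(x)\le f(x_1)\}$ is bounded, and $\nabla f$ is Lipschitz continuous in a neighborhood of it.

A *run* is an infinite sequence (2), on a function satisfying Assumption 1, such that $\alpha_k>0$, $g_k^Td_k<0$, (3), and (5) hold for all $k$. We write
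$$\gamma_k=\|g_k\|,\qquad r_k=-\frac{g_k^Td_k}{\gamma_k^2},\qquad\Pi_{j,k}=\prod_{i=j+1}^k|\beta_i|.$$
The sequence $\gamma_k$ is bounded. The letter $C$ denotes positive constants that do not depend on the running indices. In this section, (5) is used only through its consequence (4).

**Lemma 2** (Zoutendijk condition [4]; see also [6]). *Under Assumption 1, descent directions and steps satisfying (3), (4) give $\sum\zeta_k^2<\infty$, where $\zeta_k=-g_k^Td_k/\|d_k\|$.*

The next lemma follows an idea of [8].

**Lemma 3.** *Every run satisfies $\sum\gamma_k^4/(\gamma_k+\|d_k\|)^2<\infty$.*

*Proof.* By (2) and (4), for $k\ge2$,
$$\gamma_k^2=-g_k^Td_k+\beta_kg_k^Td_{k-1}\le\zeta_k\|d_k\|+\zeta_{k-1}\|\beta_kd_{k-1}\|\le(\zeta_k+\zeta_{k-1})(\gamma_k+\|d_k\|).$$
Now apply Lemma 2. □

For $b>0$, we say that a run has *property $P(b,p)$* if
$$\Pi_{j,k}\le Cb^{k-j}(\gamma_k/\gamma_j)^p\qquad\text{for all }1\le j\le k.$$

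**Theorem 4.** *Suppose that a run has property $P(b,p)$ with $p\le1$.*

(i) *If $b<1$, then $\sum\gamma_k^2<\infty$.*

(ii) *If $b\ge1$ and the run also has property $P(a,p')$ for some $a<1$ and some real $p'$, then $\Delta\le\Theta(a,b)$.*

*Proof.* From (2),
$$\|d_k\|\le\sum_{j=1}^k\gamma_j\Pi_{j,k}.\tag{13}$$
In both parts we use (13) at record times, in the manner of F. Riesz's rising sun lemma.

(i) Choose $\kappa\in(0,1)$ with $b\kappa^{p-1}<1$. Let $\mathcal R$ be the set of $k$ such that $\kappa^{-k}\gamma_k\ge\kappa^{-j}\gamma_j$ for all $j\le k$. For $k\in\mathcal R$,
$$\gamma_j\Pi_{j,k}\le C\gamma_kb^{k-j}(\gamma_j/\gamma_k)^{1-p}\le C\gamma_k(b\kappa^{p-1})^{k-j}.$$
Thus $\|d_k\|\le C\gamma_k$ on $\mathcal R$, and Lemma 3 gives $\sum_{k\in\mathcal R}\gamma_k^2<\infty$. For arbitrary $k$, an index $j\le k$ that maximizes $\kappa^{-j}\gamma_j$ belongs to $\mathcal R$ and satisfies $\gamma_k\le\kappa^{k-j}\gamma_j$. Hence
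$$\sum_k\gamma_k^2\le(1-\kappa^2)^{-1}\sum_{j\in\mathcal R}\gamma_j^2<\infty.$$

(ii) Fix $\varepsilon>0$, and let $S=\{k:\gamma_k\ge\varepsilon\}$ and $n_{j,k}=\#(S\cap(j,k])$. For $k\in S$ and $j<k$, let $l$ be the least element of $S\cap(j,k]$, so that $k-l\ge n_{j,k}-1$. Apply $P(b,p)$ to $\Pi_{j,l}$ and $P(a,p')$ to $\Pi_{l,k}$. Since $p\le1$, $\gamma_l,\gamma_k\ge\varepsilon$, and the gradients are bounded,
$$\gamma_j\Pi_{j,k}\le C\gamma_j^{1-p}\gamma_l^p(\gamma_k/\gamma_l)^{p'}b^{l-j}a^{k-l}\le Cb^{k-j}(a/b)^{n_{j,k}}.\tag{14}$$

Suppose that the upper density of $S$ exceeds some $\vartheta>\Theta(a,b)$. Then $b(a/b)^\vartheta<1$, and $n_{0,k}-\vartheta k$ is unbounded above. So for infinitely many $k$ this quantity exceeds all its earlier values. Each such $k$ lies in $S$ and satisfies $n_{j,k}\ge\vartheta(k-j)$ for all $j<k$. By (13) and (14), $\|d_k\|$ is bounded along these indices. As $\gamma_k\ge\varepsilon$ there, this contradicts Lemma 3. □

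## 3. The Sharpness of the Criterion

### 3.1. The Construction of the Examples

As in [11–15], we prescribe the iteration first and fit the function afterwards. We use a standard interpolation by cutoff functions, similar to the one in [15]. Let $\phi$ be a $C^\infty$ function that equals 1 for $\|x\|\le1/2$ and has compact support in the open unit ball.

**Lemma 5.** *Let $z_l$ be a bounded sequence of points and $0<R_l\le1$. Let scalars $b_l$ and vectors $w_l$ satisfy $\sum_l(|b_l|+\|w_l\|)R_l^{-p}<\infty$ for every $p$. Then*
$$\sum_l\bigl(b_l+w_l^T(x-z_l)\bigr)\,\phi\bigl((x-z_l)/R_l\bigr)$$
*is a $C^\infty$ function with compact support. If $\|z_l-z_{l'}\|\ge R_l$ whenever $l'\ne l$, it has value $b_l$ and gradient $w_l$ at $z_l$.*

*Proof.* The derivatives of order $p$ of the $l$th term are bounded by $C_p(|b_l|+\|w_l\|)R_l^{-p}$, so every differentiated series converges uniformly. Under the separation condition, each term other than the $l$th vanishes near $z_l$. □

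By a *rule* we mean either (10) or (7). The denominator of (7) is positive after any descent step satisfying (5). Both rules are invariant under rotation and positive scaling of all gradients and directions. Both also have the following restart property:
$$g_k^Td_{k-1}=0\ \text{ and }\ g_k^Tg_{k-1}\le0\quad\Longrightarrow\quad\beta_k=0\text{ obeys the rule}.\tag{15}$$

A *block* is a finite sequence of pairs $(g_j,d_j)$ of nonzero vectors in $R^2$, $-M\le j\le K$, such that

- $d_{-M}=-g_{-M}$, and $d_j=-g_j+\beta_jd_{j-1}$ with $\beta_j$ obeying the rule;
- (5) holds for consecutive pairs, and $r_j\ge1$.

No objective function is involved. Define $\theta_j\in(-\pi/2,\pi/2)$ by $\tan\theta_j=\det(d_j,g_j)/(-g_j^Td_j)$. Then $|\theta_j|$ is the angle between $-g_j$ and $d_j$, and $\cos\theta_j=r_j\gamma_j/\|d_j\|$.

Let $(v_j)_{j\in Z}$ be nonnegative numbers that have period $t$ for $j\ge0$ and tend to zero exponentially as $j\to-\infty$. Put $\tau_j=-1$ if $t>1$, $j\ge0$, and $t$ divides $j+1$. Otherwise put $\tau_j=1$. A quantity attached to the $m$th block is called *negligible* if it is $O(m^{-p})$ for every $p$, uniformly in $j$.

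**Lemma 6.** *Suppose that for every large $m$ we have a block and an integer $H$, with $1\le H\le M$, $K$ a nonnegative multiple of $t$, and $H+K=O(m)$, such that*

(a) *$\hat\gamma:=\max_{j\le-H}\gamma_j$ is $O((mM)^{-p})$ for every $p$;*

(b) *for $-H<j\le K$, one has $\gamma_j=v_j$, $\tau_j\tau_{j-1}\beta_j>0$, $\tau_j\theta_j>0$, and $\cos\theta_j$ is negligible.*

*Then there are $f\in C^\infty(R^2)$, equal to $\|x\|^2$ outside a compact set, and a run on $f$ that obeys the rule and consists of the blocks $m_1,m_1+1,\ldots$ for some $m_1$. Each block is rotated and is preceded by five extra iterates with gradient norms at most $\hat\gamma$.*

*Proof.* Let $e_1,e_2$ be the coordinate vectors, and write $x=(\xi,\eta)$.

*Step 1 (directions).* Put $u_j=d_j/\|d_j\|$. For $j>-H$, the vectors $\tau_jd_j$ and $|\beta_j|\tau_{j-1}d_{j-1}$ are at distance $\gamma_j$. Hence
$$\|\tau_ju_j-\tau_{j-1}u_{j-1}\|\le2\gamma_j/\|d_j\|\le2\cos\theta_j.$$
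Rotate the block so that $u_K=e_1$, and note that $\tau_K=1$. Then $\tau_ju_j-e_1$ is negligible for $-H\le j\le K$. For $j>-H$, the component of $g_j$ along $u_j$ is negligible and $\det(\tau_ju_j,g_j)>0$. Therefore $g_j-v_je_2$ is negligible, and $g_K^Te_2>0$.

*Step 2 (links).* With $\varepsilon=\gamma_{-M}$, we put five pairs $(g^{(i)},d^{(i)})$ in front of the block. Let
$$g^{(1)}=-\varepsilon e_2,\quad g^{(2)}=\varepsilon e_1,\quad g^{(3)}=\varepsilon e_2,\quad g^{(4)}=\sigma\varepsilon(\cos\varphi,\sin\varphi),\qquad0\le\varphi\le\pi.$$
By (15), and by Step 1 for the preceding block, we may take $d^{(i)}=-g^{(i)}$ for $i\le3$. The vector $g^{(4)}$ satisfies (5). Let $d^{(4)}=-g^{(4)}+\beta d^{(3)}$, where $\beta=0$ under rule (10), and $\beta$ is given by (7) otherwise. Since $\beta\ge0$, this is a descent direction.

The vector $d^{(4)}$ depends continuously on $\varphi$. It equals $-\sigma\varepsilon e_1$ at $\varphi=0$ and $\sigma\varepsilon e_1$ at $\varphi=\pi$. So we can fix $\varphi$ with $\det(d^{(4)},g_{-M})=0$.

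Choose $g^{(5)}\perp d^{(4)}$ of norm $\varepsilon$ with $(g^{(5)})^Tg^{(4)}\le0$. By (15), we may take $d^{(5)}=-g^{(5)}$. As $g_{-M}\perp g^{(5)}$, we may then take $d_{-M}=-g_{-M}$. The concatenated sequence thus satisfies the rule, descent, and (5).

*Step 3 (points).* For $j<0$, let $V_j=(1/(|j|+1),1/|j|)$. For $j\ge0$, let $V_j=(2+i/t,\,2+(i+1)/t)$, where $i$ is the remainder of $j$ modulo $t$. Let $U_j$ be the middle half of $V_j$. Lemma 5 in one variable gives $h\in C^\infty(R)$, supported in $[0,3]$, with $h=v_j$ on $U_j$.

In block $m$, put $\xi_{-H}=-1-1/m$ and $\xi_{K+1}=4+1/(m+1)$. For $-H<j\le K$, let $\xi_j$ be the point of $U_j$ whose distance from the left end is
$$\left(\frac1m+\frac{j+H}{4m^2(H+K)}\right)|U_j|.$$
Then $\xi_{j+1}-\xi_j$ has the sign $\tau_j$ for $-H\le j\le K$. Put $x_{K+1}=(\xi_{K+1},0)$. For $j=K,\ldots,-H$, let $x_j$ be the point with abscissa $\xi_j$ on the ray $x_{j+1}-su_j$, $s>0$. By Step 1, these points exist for large $m$, and their ordinates are negligible.

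Let $R=1/(4m^2)$. Continue backwards along the prescribed directions to define $x_{-H-1},\ldots,x_{-M},x^{(5)},x^{(4)}$, using steps of length at most $R/(12M)$. Together with $x_{-H}$, these points form the *cluster* of the block. It has at most $3M$ points, all within $R/4$ of $x_{-H}$. We can keep them at mutual distances at least $R/(12M)^2$. Indeed, the points already placed exclude step lengths of total measure at most $6MR/(12M)^2$, which is half of the available interval.

Finally, let $x^{(3)}$ be the point of ordinate 1 above $x^{(4)}$, and put $x^{(2)}=(4+1/m,1)$ and $x^{(1)}=(4+1/m,0)$. The point $x_{K+1}$ of block $m$ is the point $x^{(1)}$ of block $m+1$. Every step is a positive multiple of its prescribed direction.

Let $m_1$ be large. The discs $\mathcal D_m$ of radius $R$ about the points $x_{-H}$ lie in $\{\xi<-1,\ |\eta|<1/2\}$ and have disjoint projections on the $\xi$-axis. The only iterates in $\mathcal D_m$ are those of its cluster. Also, $|U_j|\ge m^{-2}/C$ for $j>-H$. Hence each cluster point of block $m$ is at distance at least $(mM)^{-2}/C$ from all other iterates. Each of the remaining $O(m)$ points of the block and its links is at distance at least $m^{-5}/C$ from all other iterates.

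*Step 4 (values).* Number all the iterates consecutively, and prescribe
$$f_k=\frac12\sum_{l\ge k}|g_l^T(x_{l+1}-x_l)|.$$
The steps are bounded, so block $m$ and its links contribute $O(M\hat\gamma+\sum_{j>-H}\cos\theta_j)$. This is negligible. Thus the series converges, and the values $f_k$ in block $m$ and its links are negligible too. Since $f_{k+1}-f_k=\frac12\alpha_kg_k^Td_k$ and $\delta<1/2$, these values satisfy (3).

Take a $C^\infty$ function equal to $h(\xi)\eta$ for $\|x\|\le10$ and to $\|x\|^2$ for $\|x\|\ge11$. For each $m$, add $\phi((x-x_{-H})/R)$ multiplied by the value prescribed at $x_{-H}$. The resulting function $F$ is $C^\infty$ by Lemma 5.

Consider the errors $f_k-F(x_k)$ and $g_k-\nabla F(x_k)$. At cluster points they are $O(\hat\gamma)$. At $x^{(1)},x^{(2)},x^{(3)}$ they are negligible, because $F$ vanishes near these points. At $x_j=(\xi_j,\eta_j)$, $-H<j\le K$, we have $F=v_j\eta_j$ and $\nabla F=v_je_2$, so they are negligible by Step 1.

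By (a) and the distances found in Step 3, these errors satisfy the hypotheses of Lemma 5. Adding the corresponding sum to $F$ gives $f$ with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$. It is $C^\infty$ and equals $\|x\|^2$ outside a compact set, so Assumption 1 holds. □

### 3.2. The Exact Density under the General Criterion

**Theorem 7.** *Let $\psi$ be positive and continuous, with $(I,J)\ne(1,1)$. The supremum of $\Delta$ over all runs satisfying (10) is $\Theta(I,J)$. It does not change if (5) is relaxed to (4), or if $f$ is required to be a coercive $C^\infty$ function on $R^2$. If $J<1$, every such run satisfies $\sum\gamma_k^2<\infty$.*

*Proof.* If $\psi(q)\le bq^p$ for all $q$, then (10) implies $P(b,p)$. So Theorem 4(i) settles the case $J<1$. If $I<1\le J<\infty$, Theorem 4(ii) gives $\Delta\le\Theta(I,J)$ on letting $a\downarrow I$ and $b\downarrow J$. In the remaining cases $\Theta(I,J)=1$.

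For the lower bound we may assume $J>1$. Fix $0<a<\min\{I,1\}$ and $1<b<J$. Let $\mathcal C$ be the convex hull of the points $(\log q,\log\psi(q))$. We claim that $\mathcal C$ meets each of the convex sets
$$\{(0,y):y>\log a\},\qquad\{(x,y):x>0,\ y>x+\log b\}.$$
Otherwise a line separates $\mathcal C$ from that set. The line is not vertical, because $\mathcal C$ has points with every abscissa. Write it as $y=y_0+px$. The other set is unbounded above, so $\mathcal C$ lies on or below the line. For the first set we get $y_0\le\log a$, whence $I\le a$. For the second we get $y_0\le\log b$ and $p\le1$, whence $J\le b$. Both are false, and the claim follows.

Take a convex combination in each intersection and approximate its weights by rationals. With $\chi(q)=\psi(q)/q$, we obtain two finite lists such that
$$\prod_{i=1}^tq_i'=1,\quad\prod_{i=1}^t\chi(q_i')>a^t,\qquad\prod_{i=1}^{t'}q_i''>1,\quad\prod_{i=1}^{t'}\chi(q_i'')=\bar b^{\,t'}\ \text{ with }\bar b>b.$$
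To make the first product exactly 1, multiply all $q_i'$ by a common factor close to 1 and use the continuity of $\psi$.

Put $v_0=1$. Let the ratios $v_j/v_{j-1}$ run periodically through the first list for $j\ge1$, and through the second for $j\le0$. Take $M=m$ and $H=\lceil m/2\rceil$, and let $K$ be the largest multiple of $t$ with $b^ma^K\ge1$. Define the block by
$$\gamma_j=v_j,\qquad g_j\perp d_{j-1},\qquad\beta_j=\tau_j\tau_{j-1}\psi(\gamma_j/\gamma_{j-1}),$$
choosing the sign of $g_j$ so that $\tau_j\theta_j>0$ for $j>-M$. Then $r_j=1$ and
$$\frac1{\cos\theta_j}=\frac{\|d_j\|}{\gamma_j}\ge\prod_{i=-M+1}^j\chi(\gamma_i/\gamma_{i-1}).\tag{16}$$
The product is at least $\bar b^{\,m/2}/C$ for $-H<j\le0$. It is at least $\bar b^{\,m}a^K/C\ge(\bar b/b)^m/C$ for $0\le j\le K$. Moreover, $\hat\gamma$ is exponentially small in $m$. So Lemma 6 applies.

At $K+1$ of the $K+m+6$ iterates of the block and its links, the gradient norm is at least $\min_{j\ge0}v_j>0$. This proportion tends to $\Theta(a,b)$, so $\Delta\ge\Theta(a,b)$. Let $a\uparrow\min\{I,1\}$ and $b\uparrow J$. □

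For example, $\psi(q)=\min\{aq^2,bq\}$ with $a<1<b$ has $I=a$ and $J=b$, so the supremum is $\log b/\log(b/a)$. For $\psi(q)=aq^p$ with $a<1$, it is 0 if $p\le1$ and 1 if $p>1$. For the criterion of [2, 6] the value 1 is attained, even after arbitrarily strong damping.

**Corollary 8.** *For every $a\in(0,1]$ there is a run on a coercive $C^\infty$ function on $R^2$ with $0\le\beta_k\le a\beta_k^{\rm FR}$, in which $\|g_k\|=1$ on a set of indices of density one.*

*Proof.* Let $\psi(q)=aq^2$, $t=M=H=1$, and $K=m$, with $v_j=1$ for $j\ge0$ and $v_j=0$ for $j<0$. Build the block as above, but with $\gamma_{-1}=e^{-m^2}$. By (16), $1/\cos\theta_j\ge a^{m+1}e^{m^2}$ for $0\le j\le m$. Now apply Lemma 6. □

Two is the least possible dimension. For $n=1$ we have $\zeta_k=\gamma_k$, and Lemma 2 gives $g_k\to0$.

## 4. The Exact Density for the Three-Parameter Formula

Theorem 7 does not settle formula (7), in which $\beta_k$ is prescribed and depends on earlier line searches through $r_{k-1}$. We now find the two rates that replace $I$ and $J$.

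### 4.1. The Two Rates and Their Properties

Put
$$\nu=1-\lambda,\qquad A=1-\mu-\omega,\qquad B=\nu+\omega+(1-\sigma)\mu,\qquad D(r)=A+Br.$$
By (8), $A\ge\nu$, $B\ge\nu$, and $\lambda>\nu>0$. The increasing map $T(r)=1+\nu\sigma r/D(r)$ has a unique positive fixed point $r_*$, and $r_*>1$. For $r\ge1$, let $\Lambda(r)$ be the positive root of
$$D(r)\Lambda^2=\lambda(\Lambda+r-1).\tag{17}$$
Define
$$I_*=\frac{\nu}{D(r_*)},\qquad J_*=\max\{\Lambda(1),\Lambda(r_*)\}.\tag{18}$$
Then $I_*<1/2$, $r_*=1+I_*\sigma r_*$, and $\Lambda(1)=\lambda/D(1)$.

**Lemma 9.** *The numbers $J_*-1$ and $\Gamma-2$ have the same sign. If $\Lambda(1)\ge1$, then $\Lambda(r_*)>1$. If $\Gamma\ge2$, then $\mu>\nu$.*

*Proof.* By (17), $\Lambda(r)-1$ has the sign of $\lambda-D(r)/r$, which is strictly increasing in $r$. This proves the second assertion. It also shows that $J_*-1$ has the sign of $\lambda-E$, where $E=D(r_*)/r_*$.

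From $r_*=1+\nu\sigma/E$ and $E=B+A/r_*$ we get $B/E+A/(E+\nu\sigma)=1$. The left side decreases in $E$. Since $A+B=2-\lambda-\mu\sigma$, it follows that $\lambda-E$ has the sign of
$$\lambda-B-\frac{A\lambda}{\lambda+\nu\sigma}=\Gamma-2.$$
Finally, the fraction in (12) is less than $\nu$, because $A\le1$ and $\sigma<\lambda+\nu\sigma$. So $\Gamma\ge2$ gives $\mu\sigma>\nu$. □

Consider one step of (7). Write $r=r_{k-1}$, $r'=r_k$, $q=\gamma_k/\gamma_{k-1}$, and $c=\beta_k/q^2$. Let $w$ be the cosine of the angle between $g_k$ and $g_{k-1}$, and define $s\in[0,\sigma]$ by $g_k^Td_{k-1}=s\,g_{k-1}^Td_{k-1}$. Then (2) and (7) give
$$c=\frac{\ell}{D(r)+\mu(\sigma-s)r},\qquad\ell=\max\left\{0,\min\left\{\nu,\frac{\lambda(qw+sr)}{q^2}\right\}\right\},\qquad r'=1+csr.\tag{19}$$
In particular, $1\le r'\le T(r)$. Starting from $r=1$, we therefore always have $1\le r\le r_*$.

**Lemma 10.** *Every run of (7) has property $P(J_*,1)$. If $\mu\ge\nu$, it also has property $P(I_*,2)$.*

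*Proof.* Let $\chi=\beta_k/q=cq$. By (19), $D(r)\chi\le\lambda(1+sr/q)$. Multiplication by $\chi$ gives
$$D(r)\chi^2\le\lambda(\chi+r'-1).$$
On the other hand, $D(r)J_*^2\ge\lambda(J_*+r-1)$ holds at $r=1$ and at $r=r_*$. Both sides are affine in $r$, so it holds on $[1,r_*]$. With $z=\chi/J_*$, we obtain
$$(J_*+r-1)z^2\le J_*z+r'-1\le\tfrac12J_*(1+z^2)+r'-1.$$
That is,
$$\left(\frac{\beta_k}{J_*q}\right)^2\le\frac{J_*/2+r_k-1}{J_*/2+r_{k-1}-1}.$$
The product of these inequalities telescopes and yields $P(J_*,1)$.

Now let $\mu\ge\nu$ and $W(r)=A+Br_*r$. By (19), $W(r')=D(r_*)+Br_*csr$. If $c>0$, then $\ell\le\nu$ gives
$$\frac{I_*W(r')}{c}=\frac\nu c+I_*Br_*sr\ge D(r)+\mu(\sigma-s)r+I_*Br_*sr.$$
Since $I_*Br_*\le\nu\le\mu$, the right side is smallest at $s=\sigma$. There it equals $A+Br(1+I_*\sigma r_*)=W(r)$. Hence
$$\beta_k\le I_*q^2\,W(r_k)/W(r_{k-1}),$$
which is also true if $c=0$. Telescoping yields $P(I_*,2)$. □

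### 4.2. The Extremal Steps

Let $(g,d)$ be a pair in $R^2$ with $1\le r\le r_*$ and $0\le\theta<\pi/2$. Put
$$Y=\frac{\det(d,g)}{\|g\|^2}=r\tan\theta,\qquad\rho=\frac{\|d\|}{\|g\|}=\sqrt{Y^2+r^2}.$$
For $q>\sigma$, the *$q$-step* chooses $g'$ by
$$\|g'\|=q\|g\|,\qquad g'^Td=\sigma g^Td,\qquad\det(d,g')>0,$$
and computes $d'$ from (2) and (7). Thus (19) holds with $s=\sigma$.

The angle $\theta^+$ between $-g'$ and $d$ satisfies $\cos\theta^+=(\sigma/q)\cos\theta$. So $\theta<\theta^+<\pi/2$ and $w=\cos(\theta^+-\theta)>0$. In particular, $c>0$. The identities $\sin\theta=w\sin\theta^+-\cos\theta^+\sin(\theta^+-\theta)$ and $\det(d',g')=cq^2\det(d,g')$ give
$$w\sin\theta^+\ge\sin\theta,\qquad Y'=cq\rho\sin\theta^+=c\sqrt{q^2\rho^2-\sigma^2r^2}>0.\tag{20}$$
Hence such steps can be repeated.

If $q\ge\lambda/\nu$, then $\ell q\ge\lambda w$. So (19) and (20) give
$$Y'\ge\lambda Y/D(r),\qquad r'=1+O(1/q).\tag{21}$$
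If $q=1$ and $\sin\theta\ge\nu/\lambda$, then $\ell=\nu$, and
$$Y'\ge I_*Y.\tag{22}$$
Since $\tan\theta\ge Y/r_*$, the condition on $\theta$ holds whenever $Y$ exceeds a fixed constant.

**Lemma 11.** *Let $J_*\ge1$. Starting from $d=-g$, there is an infinite sequence of $q$-steps, with varying $q$, such that the value $Y_i$ after $i$ steps satisfies $Y_i\to\infty$ and $\liminf Y_i^{1/i}\ge J_*$.*

*Proof.* Suppose first that $\Lambda(1)>\Lambda(r_*)$. Then $J_*=\lambda/D(1)$, and $J_*>1$ by Lemma 9. Take $q=i\lambda/\nu$ in the $i$th step. By (20) and (21), $Y_1>0$, $r\to1$, and $\liminf Y_{i+1}/Y_i\ge J_*$. Both assertions follow.

Suppose now that $J_*=\Lambda(r_*)$. At each step, define $q$ and $q_0=q_0(r)$ as the positive roots of
$$\nu q^2=\lambda(q\sin\theta+\sigma r),\qquad\nu q_0^2=\lambda(q_0+\sigma r).$$
Then $q^2\ge\lambda\sigma/\nu>\sigma^2$, and we take the $q$-step. Since $w\ge\sin\theta$, we have $\ell=\nu$. Thus $c=\nu/D(r)\ge I_*$ and $r'=T(r)$, so $r$ increases to $r_*$.

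The number $y=q\rho$ satisfies
$$\nu y^2=\lambda(yY+\sigma rY^2+\sigma r^3).$$
Comparison with the equation for $q_0$ gives $y\ge q_0Y$. Inserting this on the right, and using $\lambda>\nu$ and $r\ge1$, we get $y^2\ge q_0^2Y^2+\sigma r^2$. By (20),
$$Y'^2\ge(cq_0)^2Y^2+I_*^2\sigma(1-\sigma).$$
The factor $cq_0$ tends to $\chi=I_*q_0(r_*)$, and
$$D(r_*)\chi^2=I_*\nu\,q_0(r_*)^2=\lambda(\chi+I_*\sigma r_*)=\lambda(\chi+r_*-1).$$
Hence $\chi=\Lambda(r_*)=J_*$, and
$$Y_{i+1}^2\ge(J_*^2-o(1))Y_i^2+I_*^2\sigma(1-\sigma).$$
This gives $\liminf Y_i^{1/i}\ge J_*$. Since $J_*\ge1$, it also gives $\liminf Y_i^2\ge I_*^2\sigma(1-\sigma)/\varepsilon$ for every $\varepsilon\in(0,1)$. Therefore $Y_i\to\infty$. □

**Theorem 12.** *Let $\beta_k$ be given by (7), with constant parameters satisfying (8).*

(i) *If $\Gamma<2$, every run satisfies $\|d_k\|\le C\|g_k\|$ and $\sum\|g_k\|^2<\infty$.*

(ii) *If $\Gamma\ge2$, every run satisfies*
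$$\Delta\le\Theta(I_*,J_*)=\frac{\log J_*}{\log(J_*/I_*)}.$$

(iii) *If $\Gamma\ge2$, there is a run on a function $f\in C^\infty(R^2)$, equal to $\|x\|^2$ outside a compact set, for which the set $\{k:\|g_k\|=1\}$ is infinite and has density exactly $\Theta(I_*,J_*)$.*

*Proof.* Parts (i) and (ii) follow from Lemmas 9 and 10, inequality (13), and Theorem 4.

For (iii), we apply Lemma 6 with $t=H=1$ and $K=m$, and with $v_j=1$ for $j\ge0$ and $v_j=0$ for $j<0$. In the notation of Lemma 11, let $M$ be the least positive integer with
$$Y_{M-1}I_*^m\ge e^{\sqrt m}.$$
Give the first $M$ pairs of that lemma the indices $-M,\ldots,-1$, and scale them so that $\hat\gamma\le e^{-mM}$. Then (a) holds.

Next take the $q$-step with $q=1/\gamma_{-1}$, which exceeds $\lambda/\nu$ for large $m$. Follow it by $m$ steps with $q=1$. By (21), (22), and induction, for large $m$ and $0\le j\le m$,
$$\gamma_j=1,\qquad\beta_j>0,\qquad r_*\tan\theta_j\ge r_j\tan\theta_j\ge\frac{\lambda}{D(r_*)}I_*^{\,j-m}e^{\sqrt m}.$$
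So (b) holds. Lemma 6 gives a run in which $m+1$ of the $m+M+6$ iterates of block $m$ and its links have gradient norm 1. In particular, there are infinitely many such iterates.

If $J_*=1$, they have density zero by (ii). If $J_*>1$, Lemma 11 gives
$$\limsup_{m\to\infty}\frac Mm\le\frac{\log(1/I_*)}{\log J_*}.$$
Block $m$ then has length $O(m)$, while the earlier blocks have total length of order $m^2$. Hence the lower density of $\{k:\gamma_k=1\}$ is at least $\Theta(I_*,J_*)$. By (ii), its upper density is at most this number. □

Thus there are three regimes. For $\Gamma<2$, every accumulation point is stationary. For $\Gamma=2$, nonstationary accumulation points can occur, but $\Delta=0$. For $\Gamma>2$, a positive proportion of the gradients can have norm 1.

## 5. Application to Particular Parameters

The experiments in [2] use $\sigma=0.5$. Every parameter scheme tested there with $\lambda<1$ satisfies (12), so Theorem 12(i) strengthens (6) for all of them. However, the main scheme $(\lambda,\mu,\omega)=(0.9,0.3,0.1)$ lies close to the boundary. For it, (12) reads $3\sigma^2+31\sigma<18$, that is,
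$$\sigma<\frac{\sqrt{1177}-31}{6}=0.5512\ldots.$$
Table 1 lists rounded values obtained from (12) and (18).

Table 1: The largest nonstationary density for several parameter sets.

| $\lambda$ | $\mu$ | $\omega$ | $\sigma$ | $\Gamma$ | $I_*$ | $J_*$ | $\max\Delta$ |
|---|---|---|---|---|---|---|---|
| 0.9 | 0.3 | 0.1 | 0.5 | 1.982 | 0.103 | 0.980 | 0 |
| 0.9 | 0.3 | 0.1 | 0.9 | 2.125 | 0.117 | 1.157 | 0.063 |
| 0.9 | 0.9 | 0 | 0.5 | 2.255 | 0.144 | 1.385 | 0.144 |
| 0.9 | 0.9 | 0 | 0.9 | 2.619 | 0.282 | 3.103 | 0.472 |

The largest density is always less than 1, but not uniformly so. Take $\mu=\sigma=\lambda$ and $\omega=0$. Then $A=\nu$, $B\le2\nu$, and $r_*=1/(1-I_*\sigma)<2$. Hence $I_*\ge1/5$ and $J_*\ge\lambda/(3\nu)$, and $\Theta(I_*,J_*)\to1$ as $\lambda\uparrow1$. At $\lambda=1$ the method is steepest descent, for which $\Delta=0$.

## 6. Conclusion

Under Assumption 1 and the modified Wolfe-Powell line search, we have found the worst-case nonstationary density for every positive continuous criterion (10) with $(I,J)\ne(1,1)$, and for formula (7) with constant parameters (8). In both cases the answer balances two rates. One measures how fast $\|d_k\|/\|g_k\|$ can grow while the gradients are small. The other measures how fast it must decay while they are large.

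The case $I=J=1$ and variable parameters in (7) are not treated here. The examples are nonconvex, and their step lengths satisfy (3) and (5) but are not claimed to come from a particular line search routine. They concern the infinite sequence and do not prevent termination by a test $\|g_k\|<\varepsilon$.
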